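\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{xspace}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{insight}{Insight}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tpl}[1]{\bar{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}
\newcommand{\row}[2]{[\,#1 \;\; #2\,]}
\newcommand{\Data}{\mat{Data}}
\newcommand{\Scales}{\mat{scales}}
\newcommand{\Out}{\mat{Out}}
\newcommand{\Figaro}{\mbox{\textsc{FiGaRo}}\xspace}

\begin{document}

\title{A Short Proof for Givens Rotations over Database Joins}
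\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem on \Figaro, the algorithm of Olteanu, Vortmeier and Živanović for QR decomposition over acyclic joins. Given a join tree and fully reduced relations with $M$ rows and $N$ data columns in total, \Figaro returns a matrix with at most $M$ rows that, up to zero rows, is an orthogonal transform of the data columns of the join. It takes $\bigO(MN)$ time in the original cost model, where arithmetic is exact and the work on the keys of a row is constant.

The proof adds one column to the data and multiplies rows as dual numbers. The join then becomes a bilinear operation, so rotations commute with it. Correctness follows from one $2\times 2$ rotation and one invariant. The proof also shows that the orthogonal factor consists of a permutation and fewer than two Givens rotations per join tuple.
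\end{abstract}

\section{Introduction}

This paper is concerned with the QR decomposition of a matrix $\mat A$ that is given only as the natural join of several relations. The join can be far larger than the relations. For acyclic joins of fully reduced relations, the \Figaro algorithm of Olteanu, Vortmeier and Živanović~\cite{OVZ} replaces the data columns of $\mat A$ by a matrix $\mat R_0$ with no more rows than the database. Their main theorem~\cite[Theorem~10]{OVZ} states that the two matrices differ by an orthogonal transformation and zero rows, and bounds the running time. The upper-triangular factor, the singular values and the principal components of the join can thus be obtained from $\mat R_0$.

The derivation in~\cite{OVZ} follows the rotations through the materialized join. It works out the scaling factor of each block of columns after each stage, collects the scaled copies of each block, and compares the outcome with the run of the algorithm. This is carried out for a join of four relations.

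This article proves the theorem for all join trees, from first principles and without that bookkeeping. The proof has three features.
\begin{enumerate}
\item It treats the scaling factor of a row as one more column. The rule by which \Figaro joins and rescales rows is then a bilinear product, and rotations commute with it.
\item It needs no formula for the intermediate matrices. \Figaro is a sequence of two operations on tables, and each of them preserves the same invariant. One lemma accounts for all tails that the algorithm outputs, wherever they arise in the join tree.
\item It constructs the orthogonal factor directly. There is no calculation with Gram matrices, and no separate argument that $\mat R_0$ has at most as many rows as $\mat A$.
\end{enumerate}

Sec.~\ref{sec:setup} fixes the setting and the cost model. Sec.~\ref{sec:heads} contains the linear algebra and Sec.~\ref{sec:counts} the counting. Sec.~\ref{sec:figaro} recalls the algorithm and proves the theorem. No result of~\cite{OVZ} is assumed. Sec.~\ref{sec:related} gives the origins of the ingredients.

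\subsection{The Idea on a Cartesian Product}

Consider two unary relations with values $s_1,\ldots,s_p$ and $t_1,\ldots,t_q$. Write their rows as $[1\;\,s_i\;\,0]$ and $[1\;\,0\;\,t_j]$, and multiply rows by the rule
\[
[v\;\;a_1\;\;a_2]*[w\;\;b_1\;\;b_2]=[\,vw\;\;\; wa_1+vb_1\;\;\; wa_2+vb_2\,].
\]
The products $[1\;\,s_i\;\,0]*[1\;\,0\;\,t_j]=[1\;\,s_i\;\,t_j]$ are the rows of the Cartesian product, with a leading $1$.

\begin{insight}
The product is linear in each factor. A rotation applied to the rows of one relation therefore induces rotations of the rows of the join.
\end{insight}

Rotate the second relation so as to clear its column of ones. This leaves one row $[\sqrt q\;\,0\;\,t'_1]$ and the rows $[0\;\,0\;\,t'_j]$ for $j\geq 2$. For the latter, the product $[1\;\,s_i\;\,0]*[0\;\,0\;\,t'_j]=[0\;\,0\;\,t'_j]$ does not depend on $s_i$. Its $p$ copies rotate into $\sqrt p\,[0\;\,0\;\,t'_j]$ and zero rows.

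\begin{insight}
A row with leading entry $0$ ignores the data of its join partners. All its occurrences in the join collapse to one row.
\end{insight}

What remains is the join of the first relation with a single row, to which the same argument applies. We end with $p+q-1$ rows. The general proof repeats this step.

\section{The \Figaro Theorem: Setup}
\label{sec:setup}

\textbf{Relations and Joins.}
Let $S_1,\ldots,S_r$ be non-empty relations with $M$ rows in total. The \emph{key} attributes are those that occur in at least two relations, and $\tpl X_i$ denotes the key attributes of $S_i$. The other attributes are real-valued \emph{data} attributes; together they form a tuple $\tpl Y$ of length $N\geq 1$. The relations are \emph{fully reduced}: each of their tuples extends to a tuple of the natural join.

A \emph{join tree} $\tau$ is a tree on $[r]=\{1,\ldots,r\}$ in which, for each attribute, the nodes whose relations contain it are connected. Its root is $1$. We write $\tau_i$ for the set of nodes in the subtree of $i$, and $\tpl P_i$ for the attributes that a non-root node $i$ shares with its parent.

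The \emph{boundary} $\partial U$ of a set $U\subseteq[r]$ consists of the attributes that occur both in a relation in $U$ and in a relation outside $U$. Thus $\partial\{i\}=\tpl X_i$ and, since $\tau$ is a join tree, $\partial\tau_i=\tpl P_i$ for $i\neq 1$. For an assignment $\tpl z$ to some key attributes occurring in $U$, let $\#_U(\tpl z)$ be the number of tuples in the join of the relations in $U$ that agree with $\tpl z$. The join of no relations has one tuple. The three count queries of \Figaro are
\[
\Phi_i^\circ(\tpl x)=\#_{[r]\setminus\{i\}}(\tpl x),\qquad
\Phi_i^\uparrow(\tpl p)=\#_{[r]\setminus\tau_i}(\tpl p),\qquad
\Phi_i^\downarrow(\tpl p)=\#_{\tau_i}(\tpl p),
\]
where $\tpl x$ and $\tpl p$ range over the values of $\tpl X_i$ and $\tpl P_i$ in $S_i$. By full reduction, all of them are positive.

\medskip\noindent\textbf{From Relations to Matrices.}
The join is represented by a matrix $\mat A$ with $|\mat A|$ rows and data columns $\mat A[:\tpl Y]$. We write the data of a tuple of $S_i$ as a row of length $N$, with zeros in the columns of the other relations. The data of a join tuple is then the sum of the data of its $r$ parts. The matrix $\mat S_i^{\tpl x}$ holds the data of the tuples of $S_i$ with key $\tpl x$. The order of rows is arbitrary throughout.

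We write $\mat B\leadsto\mat C$ if $\mat B=\mat Q\left[\begin{smallmatrix}\mat C\\ \mat 0\end{smallmatrix}\right]$ for a square orthogonal matrix $\mat Q$, where the zero block may be empty. This relation is transitive and includes row permutations. It may be applied to some rows of a matrix while the others are kept, and it persists if the same column is deleted on both sides.

\medskip\noindent\textbf{Cost Model.}
As in~\cite{OVZ}, the relations are sorted on their keys, and arithmetic operations, square roots, and comparisons and lookups of keys are exact and have unit cost. The largest number $d$ of children of a node is a constant; this convention is implicit in~\cite[Lemma~9]{OVZ}. We nevertheless keep track of $d$ and obtain the bound $\bigO(M(N+d))$. If every relation has a data attribute, then $d<N$ and the convention is not needed.

\section{Heads, Tails and Products}
\label{sec:heads}

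We first recall the two operations on which \Figaro is built~\cite[Definitions~2 and~4]{OVZ}.

\begin{definition}[Head and Tail]
Let $\mat D\in\R^{m\times N}$ have rows $\mat d_1,\ldots,\mat d_m$ and let $\mat v\in\R^m_{>0}$. Put $\nu_j=(v_1^2+\cdots+v_j^2)^{1/2}$ and $\mat h_j=(v_1\mat d_1+\cdots+v_j\mat d_j)/\nu_j$. The \emph{head} is the row $\calH(\mat D,\mat v)=\mat h_m$. The \emph{tail} $\calT(\mat D,\mat v)$ is the matrix with rows
\[
\mat t_j=\frac{\nu_j\,\mat d_{j+1}-v_{j+1}\,\mat h_j}{\nu_{j+1}},\qquad j\in[m-1].
\]
The argument $\mat v$ is omitted if it is the vector $\mat 1$ of ones.
\end{definition}

With running sums, both take $\bigO(mN)$ time. They are what is left of $\mat D$ when Givens rotations, that is, plane rotations of two rows, clear an additional column $\mat v$.

\begin{lemma}\label{lem:rotation}
There is a product $\mat G$ of $m-1$ Givens rotations, depending only on $\mat v$, such that
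\[
\mat G\,\row{\mat v}{\mat D}=
\begin{bmatrix}\norm{\mat v}&\calH(\mat D,\mat v)\\ \mat 0&\calT(\mat D,\mat v)\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
The first row is initially $\row{\nu_1}{\mat h_1}$. For $j=1,\ldots,m-1$, rotate rows $1$ and $j+1$:
\[
\frac1{\nu_{j+1}}\begin{bmatrix}\nu_j&v_{j+1}\\-v_{j+1}&\nu_j\end{bmatrix}
\begin{bmatrix}\nu_j&\mat h_j\\ v_{j+1}&\mat d_{j+1}\end{bmatrix}
=\begin{bmatrix}\nu_{j+1}&\mat h_{j+1}\\0&\mat t_j\end{bmatrix}.\qedhere
\]
\end{proof}

From now on we keep this additional column.

\begin{definition}[Product]
An \emph{extended row} $\row{v}{\mat a}$ consists of a \emph{scale} $v\in\R$ and \emph{data} $\mat a\in\R^{1\times N}$. The product of two extended rows is
\[
\row{w}{\mat b}*\row{v}{\mat a}=\row{wv}{\;w\mat a+v\mat b}.
\]
For matrices $\mat C$ and $\mat E$ of extended rows, $\mat C*\mat E$ lists the products of all rows of $\mat C$ with all rows of $\mat E$.
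\end{definition}

This is the product of the dual numbers $w+\varepsilon\mat b$ and $v+\varepsilon\mat a$, where $\varepsilon^2=0$. It is commutative, associative and bilinear. The next lemma is the core of the proof.

\begin{lemma}\label{lem:product}
Let $\mat C=\row{\mat w}{\mat F}$ and $\mat E=\row{\mat v}{\mat D}$ be non-empty matrices of extended rows with positive scales, and let $\mat e=\row{\norm{\mat v}}{\calH(\mat D,\mat v)}$. Then
\[
\mat C*\mat E\;\leadsto\;
\begin{bmatrix}\mat C*\mat e\\ \row{\mat 0}{\norm{\mat w}\,\calT(\mat D,\mat v)}\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Take $\mat G$ from Lemma~\ref{lem:rotation}. For each row $\mat c_i$ of $\mat C$, apply $\mat G$ to the block $\mat c_i*\mat E$. By linearity the result is $\mat c_i*(\mat G\mat E)$, whose rows are $\mat c_i*\mat e$ and
\[
\mat c_i*\row{0}{\mat t_j}=w_i\,\row{0}{\mat t_j}\qquad\text{for each row $\mat t_j$ of the tail.}
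\]
For fixed $j$, the latter rows form the matrix $\mat w\,\row{0}{\mat t_j}$. The rotations that Lemma~\ref{lem:rotation} gives for $\mat w$ map $\mat w$ to $(\norm{\mat w},0,\ldots,0)^{\mathsf T}$. They therefore turn this matrix into $\norm{\mat w}\,\row{0}{\mat t_j}$ and zero rows.
\end{proof}

\section{Squared Scales as Counts}
\label{sec:counts}

In Lemma~\ref{lem:product}, the matrix $\mat C$ will stand for the rest of the database. This section shows that $\norm{\mat w}^2$ is then a count query, however much of that rest has been processed.

\begin{definition}[Tables]
A \emph{table} is a list of extended rows, each labelled by an assignment to a common set of attributes, the \emph{key} of the table. Each table \emph{covers} a set $U\subseteq[r]$. Tables are built as follows.
\begin{itemize}
\item The \emph{input table} of $S_i$ covers $\{i\}$ and has key $\tpl X_i$. For each tuple of $S_i$ with key $\tpl x$ and data $\mat y$, it has the row $\row{1}{\mat y}$ with label $\tpl x$.
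\item The \emph{join} of two tables with disjoint covers has the union of their covers and the union of their keys. For each pair of rows whose labels agree on the common attributes, it contains their product with the combined label.
\item The \emph{compression} of a table covering $U$ has cover $U$ and key $\partial U$. It groups the rows by their value $\tpl z$ on $\partial U$ and replaces each group $\row{\mat v}{\mat D}$ by the row $\row{\norm{\mat v}}{\calH(\mat D,\mat v)}$ with label $\tpl z$. For this group it \emph{emits} the rows
\[
\sqrt{\#_{[r]\setminus U}(\tpl z)}\;\calT(\mat D,\mat v).
\]
\end{itemize}
The join of no tables covers $\emptyset$ and has the one row $\row{1}{\mat 0}$ with the empty label.
\end{definition}

All scales in a table are positive. The key of a table covering $U$ consists of attributes occurring in $U$ and contains $\partial U$, because $\partial(U\cup U')\subseteq\partial U\cup\partial U'$. Joins are associative and commutative up to the order of rows. Since $\row{1}{\mat a}*\row{1}{\mat b}=\row{1}{\mat a+\mat b}$, the join of all input tables is $\row{\mat 1}{\mat A[:\tpl Y]}$.

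\begin{lemma}\label{lem:counts}
Let a table cover $U$ and let $\tpl z$ assign values to some of its key attributes. The squared scales of the rows whose labels agree with $\tpl z$ sum to $\#_U(\tpl z)$.
\end{lemma}

\begin{proof}
We use induction on the construction of the table. By summing over extensions of $\tpl z$, we may assume that $\tpl z$ assigns the whole key. In an input table, each tuple contributes $1$. Compression preserves the sum of squared scales of each group. In a join of tables covering $U$ and $U'$, the sum for $\tpl z$ is the product of the sums in the two tables. Likewise, $\#_{U\cup U'}(\tpl z)$ is the product of the two counts, because every attribute shared by $U$ and $U'$ lies in both keys and is fixed by $\tpl z$.
\end{proof}

For the running time we also need the counts themselves. We use the two-pass scheme of~\cite[Sec.~5]{OVZ}.

\begin{lemma}\label{lem:computecounts}
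All counts $\Phi_i^\circ$, $\Phi_i^\uparrow$ and $\Phi_i^\downarrow$ can be computed in $\bigO(M(1+d))$ time.
\end{lemma}

\begin{proof}
Fix $\tpl X_i$ to $\tpl x$. The join then splits into a Cartesian product of $\mat S_i^{\tpl x}$, the joins in the subtrees of the children $j$ of $i$, and the join outside $\tau_i$, since these parts share only attributes in $\tpl X_i$. Hence the numbers of tuples with key $\tpl x$ in the join of $\tau_i$ and in the full join are
\[
\Theta_i(\tpl x)=|\mat S_i^{\tpl x}|\prod_{j}\Phi_j^\downarrow(\tpl x|_{\tpl P_j})
\qquad\text{and}\qquad
F_i(\tpl x)=\Theta_i(\tpl x)\,\Phi_i^\uparrow(\tpl x|_{\tpl P_i}),
\]
where $\Phi_1^\uparrow=1$. Fixing $\tpl P_j$ instead splits the join into the parts inside and outside $\tau_j$. Thus
\[
\Phi_i^\downarrow(\tpl p)=\sum_{\tpl x|_{\tpl P_i}=\tpl p}\Theta_i(\tpl x),\qquad
\Phi_i^\circ(\tpl x)=\frac{F_i(\tpl x)}{|\mat S_i^{\tpl x}|},\qquad
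\Phi_j^\uparrow(\tpl q)=\frac{1}{\Phi_j^\downarrow(\tpl q)}\sum_{\tpl x|_{\tpl P_j}=\tpl q}F_i(\tpl x).
\]
Evaluate $\Theta$ and $\Phi^\downarrow$ bottom-up and the rest top-down, with $\bigO(1+d)$ operations per input row.
\end{proof}

\section{\Figaro: Joining and Compressing Tables}
\label{sec:figaro}

\textbf{The algorithm.}
We restate \Figaro~\cite[Algorithm~3]{OVZ} with rows of length $N$ and one shared output list $\Out$, which is initially empty. The call for node $i$ maintains a matrix $\Data_i$ and a vector $\Scales_i$, and proceeds as follows.

\begin{enumerate}[(a)]
\item \textsc{heads\_and\_tails}. For each value $\tpl x$ of $\tpl X_i$ in $S_i$, append $\sqrt{\Phi_i^\circ(\tpl x)}\,\calT(\mat S_i^{\tpl x})$ to $\Out$ and set
\[
\Scales_i[\tpl x]\gets\sqrt{|\mat S_i^{\tpl x}|},\qquad \Data_i[\tpl x]\gets\calH(\mat S_i^{\tpl x}).
\]
\item \textsc{process\_and\_join\_children}, if $i$ is not a leaf. Call \Figaro for each child of $i$. For each $\tpl x$, let $(v_0,\mat a_0)$ be the scale and data of node $i$ at $\tpl x$. Let $(v_1,\mat a_1),(v_2,\mat a_2),\ldots$ be those of its children $j$ at $\tpl x|_{\tpl P_j}$. Set
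\[
\Scales_i[\tpl x]\gets\prod_\ell v_\ell,\qquad
\Data_i[\tpl x]\gets\sum_\ell\mat a_\ell\prod_{\ell'\neq\ell}v_{\ell'}.
\]
\item \textsc{project\_away\_join\_attributes}, if $i$ is neither a leaf nor the root. For each value $\tpl p$ of $\tpl P_i$ in $S_i$, let $\mat v$ and $\mat D$ collect the scales and data at all $\tpl x$ with $\tpl x|_{\tpl P_i}=\tpl p$. Append $\sqrt{\Phi_i^\uparrow(\tpl p)}\,\calT(\mat D,\mat v)$ to $\Out$ and replace these entries by
\[
\Scales_i[\tpl p]\gets\sqrt{\Phi_i^\downarrow(\tpl p)},\qquad \Data_i[\tpl p]\gets\calH(\mat D,\mat v).
\]
\item If $i$ is the root, append $\Data_i$ to $\Out$ and return $\mat R_0=\Out$.
\end{enumerate}
In (b), the rows $\mat a_\ell$ occupy disjoint sets of columns. Their sum thus places rescaled blocks side by side, which is how~\cite{OVZ} writes this step.

\begin{theorem}[{\cite[Theorem~10]{OVZ}}]\label{thm:figaro}
Consider fully reduced relations $S_1,\ldots,S_r$ with $M$ rows and $N$ data columns in total, any join tree $\tau$ for them, and the matrix $\mat A$ of their natural join. In the cost model of Sec.~\ref{sec:setup}, the call of \Figaro for the root takes $\bigO(MN)$ time. Its result $\mat R_0$ satisfies:
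\begin{enumerate}[(1)]
\item $\mat R_0$ has at most $M$ rows;
\item $\mat A[:\tpl Y]=\mat Q\begin{bmatrix}\mat R_0\\ \mat 0\end{bmatrix}$ for an orthogonal matrix $\mat Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with the $r$ input tables and read $\row{\Scales_i}{\Data_i}$ as the current table of node $i$. Steps (a)--(c) are then operations on tables whose covers partition $[r]$.
\begin{itemize}
\item Step (a) compresses the input table of $S_i$, since $\partial\{i\}=\tpl X_i$.
\item Step (b) replaces the tables of $i$ and its children by their join. Indeed, a child $j$ returns one row for each value of $\tpl P_j$ in $S_j$; for a leaf this holds as $\tpl X_j=\tpl P_j$. By full reduction, the row at $\tpl x$ has exactly one partner in each child. The assignment in (b) is the product of the rows $\row{v_\ell}{\mat a_\ell}$.
\item Step (c) compresses the table covering $\tau_i$, since $\partial\tau_i=\tpl P_i$ and, by Lemma~\ref{lem:counts}, $\Phi_i^\downarrow(\tpl p)=\norm{\mat v}^2$.
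\end{itemize}
The rows appended to $\Out$ in (a) and (c) are exactly those emitted by the compressions. Just before (d), the only table left is $\row{\Scales_1}{\Data_1}$.

\medskip\noindent\emph{Statement (1).}
A compression removes as many rows from its table as it emits. The join in (b) has as many rows as the table of $i$ had before. So the total number of rows in the tables and in $\Out$ never grows. It starts at $M$ and equals $|\mat R_0|$ just before (d).

\medskip\noindent\emph{Statement (2).}
Let $\mat J$ be the join of all current tables. We show the invariant
\begin{equation}\label{eq:invariant}
\row{\mat 1}{\mat A[:\tpl Y]}\;\leadsto\;\begin{bmatrix}\mat J\\ \row{\mat 0}{\Out}\end{bmatrix}.
\end{equation}
Initially both sides are equal, and joining tables does not change $\mat J$.

Suppose that a table $\mat E$ covering $U$ is compressed, and let $\mat C$ be the join of the other tables. The keys of $\mat E$ and $\mat C$ intersect in $\partial U$. Hence $\mat J$ consists of one block $\mat C_{\tpl z}*\mat E_{\tpl z}$ for each group $\mat E_{\tpl z}$ of $\mat E$, where $\mat C_{\tpl z}$ holds the rows of $\mat C$ that agree with $\tpl z$. By Lemma~\ref{lem:counts}, the scales $\mat w$ of $\mat C_{\tpl z}$ satisfy $\norm{\mat w}^2=\#_{[r]\setminus U}(\tpl z)$. This number is $\Phi_i^\circ(\tpl z)$ or $\Phi_i^\uparrow(\tpl z)$ and thus positive, so $\mat C_{\tpl z}$ is not empty. Lemma~\ref{lem:product} turns the block into the corresponding block of the new $\mat J$ and the rows emitted for $\tpl z$, with scale $0$. So \eqref{eq:invariant} is preserved.

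Just before (d) we have $\mat J=\row{\Scales_1}{\Data_1}$. Deleting the first column in \eqref{eq:invariant} and reordering rows gives $\mat A[:\tpl Y]\leadsto\mat R_0$.

\medskip\noindent\emph{Running time.}
The counts are provided by Lemma~\ref{lem:computecounts}. The table of node $i$ never has more than $|S_i|$ rows. Steps (a), (c) and (d) take $\bigO(N)$ time per row. Step (b) takes $\bigO(N+d)$ time per row: form $V=\prod_\ell v_\ell$ once and multiply the columns of $\mat a_\ell$ by $V/v_\ell$. The total is $\bigO(M(N+d))=\bigO(MN)$.
\end{proof}

It is also stated in~\cite{OVZ} that a run of \Figaro amounts to a sequence of Givens rotations whose length is proportional to the join size. The proof above gives an explicit bound.

\begin{corollary}
In Theorem~\ref{thm:figaro}, $\mat Q$ can be chosen as a product of a permutation matrix and at most $2(|\mat A|-1)$ Givens rotations. It depends on the keys and the order of the rows, but not on the data values.
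\end{corollary}

\begin{proof}
For factors $\mat C$ and $\mat E$ with $k$ and $m$ rows, Lemma~\ref{lem:product} uses $k(m-1)+(m-1)(k-1)\leq 2k(m-1)$ rotations, while $\mat J$ loses $k(m-1)$ rows. Overall, $\mat J$ loses at most $|\mat A|-1$ rows. The angles depend only on scales, and scales do not depend on the data. The row permutations can be collected into one, since conjugating a Givens rotation by a permutation gives a Givens rotation.
\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{QR decomposition over joins.}
The algorithm, the theorem, heads and tails, and the count queries are due to Olteanu, Vortmeier and Živanović~\cite{OVZ}. So is the plan of first rotating within groups and then collecting the copies of each tail~\cite[Secs.~1.1 and~4]{OVZ}. Lemma~\ref{lem:rotation} is a special case of their Lemma~5, and Lemma~\ref{lem:computecounts} is their Lemma~9. The contribution here is the product of extended rows as a device for the proof. It reduces that plan to Lemma~\ref{lem:product} and the invariant~\eqref{eq:invariant}, neither of which mentions the join tree.

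Our comparison is with the arXiv version of~\cite{OVZ}, which supports the theorem by its lemmas and a worked example and does not include a general proof. \Figaro is also treated in the conference paper~\cite{OVZconf} and in Živanović's thesis~\cite{Thesis}, which we were not able to consult. Draghici, He and Olteanu~\cite{DHO} analyse its floating-point error, whereas we consider exact arithmetic only.

\medskip\noindent\textbf{Means and rotations.}
The matrix $\mat G$ in Lemma~\ref{lem:rotation} is, up to signs, a weighted Helmert matrix~\cite{Lancaster}. Hanson~\cite{Hanson} updates the mean and standard deviation of a sample by fitting a constant with Givens rotations. This is the single-relation case of carrying a column of ones.

\medskip\noindent\textbf{Aggregates over joins.}
Tables whose annotations multiply under joins are standard~\cite{GKT}, and alternating joins with aggregation is variable elimination~\cite{FAQ}. The product $*$ is that of Eisner's expectation semiring~\cite{Eisner}, and of the count and sum components of the ring that Nikolic and Olteanu use for covariance matrices~\cite{FIVM}. These works combine annotations by addition. Here they are combined by a rotation, whose first output row stays in the table and whose second is emitted. No second moments of the data are needed.

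\section{Conclusion}

This article proves the \Figaro theorem by reading scales and data as one row with a bilinear product. Rotations within a table then lift to the join, and each row of scale zero leaves the join as one output row. The join tree serves only to identify the boundaries and to keep the tables small.

\begin{thebibliography}{10}

\bibitem{FAQ}
M.~Abo Khamis, H.~Q. Ngo, and A.~Rudra.
\newblock FAQ: Questions asked frequently.
\newblock In \emph{PODS}, 2016.

\bibitem{DHO}
A.~Draghici, Y.~He, and D.~Olteanu.
\newblock Numerical stability of linear algebra operations over relational databases.
\newblock arXiv:2609.13802, 2026.

\bibitem{Eisner}
J.~Eisner.
\newblock Parameter estimation for probabilistic finite-state transducers.
\newblock In \emph{ACL}, 2002.

\bibitem{GKT}
T.~J. Green, G.~Karvounarakis, and V.~Tannen.
\newblock Provenance semirings.
\newblock In \emph{PODS}, 2007.

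\bibitem{Hanson}
R.~J. Hanson.
\newblock Stably updating mean and standard deviation of data.
\newblock \emph{Communications of the ACM}, 18(1), 1975.

\bibitem{Lancaster}
H.~O. Lancaster.
\newblock The Helmert matrices.
\newblock \emph{American Mathematical Monthly}, 72(1), 1965.

\bibitem{FIVM}
M.~Nikolic and D.~Olteanu.
\newblock Incremental view maintenance with triple lock factorization benefits.
\newblock In \emph{SIGMOD}, 2018. arXiv:1703.07484.

\bibitem{OVZconf}
D.~Olteanu, N.~Vortmeier, and Đ.~Živanović.
\newblock Givens QR decomposition over relational databases.
\newblock In \emph{SIGMOD}, 2022.

\bibitem{OVZ}
D.~Olteanu, N.~Vortmeier, and Đ.~Živanović.
\newblock Givens rotations for QR decomposition, SVD and PCA over database joins.
\newblock arXiv:2204.00525. Statement numbers refer to the arXiv version with this title.

\bibitem{Thesis}
Đ.~Živanović.
\newblock Doctoral thesis, University of Oxford, 2022.

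\end{thebibliography}

\end{document}
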